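# Two-Timescale Networks Converge at Polyak–Łojasiewicz Minima Without Independent Features or Separated Timescales

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-timescale network (TTN) trains a representation on a surrogate loss and learns a linear value function on top of it. The convergence theorem of Chung et al. (2019) is meant to allow linearly dependent features, provided that the representation is learned more slowly than the values. We show that this theorem is false as stated, and we prove a replacement. Suppose that a smooth, randomly initialized network accumulates at a local minimum of the surrogate loss satisfying the Polyak–Łojasiewicz inequality. Then the network and the value weights almost surely converge to single points, which solve the projected Bellman equation. The result needs no condition on the rank of the features, no projection and no separation of timescales. It covers TD(λ) and GTD2, and it gives almost sure rates. For tanh networks of any size, an arbitrarily small generic regularization of the surrogate loss makes the hypothesis hold with probability one.

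## 1 Introduction

Linear policy evaluation has strong guarantees, but it needs good features. Chung et al. (2019) proposed to learn the features by stochastic gradient descent (SGD) on a surrogate loss, while a linear method such as TD(λ) estimates the values. Their main theorem asserts that the value weights converge to a TD fixed point of the limiting features. The proof treats the features as frozen, following Borkar (1997).

Learned features, however, are often dependent, and their rank can drop in the limit. The TD fixed point is discontinuous at such a drop. Along a feature direction of size $\varepsilon$, the value weights relax at a speed of order $\varepsilon^2$, so the supposedly fast process can be the slower one. Freezing the features is then invalid, and we show that the weights can diverge.

In this work, we prove convergence by a different mechanism. Near a manifold of minima, the motion of SGD across the manifold cancels over time, so the linear learner sees it as noise. Along the manifold, the singular values that vanish in the limit almost surely vanish too fast to matter. Neither fact depends on the ratio of the step sizes, so the network may even learn faster than the values.

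Earlier analyses allow either dependent features or moving features. Wang and Zhang (2026) prove almost sure convergence of linear TD with arbitrary features, and Xie et al. (2025) give rates, but in both the features are fixed. Konda and Tsitsiklis (2003) allow slowly varying linear systems that are uniformly positive definite. Mahadevan et al. (2026) treat unprojected two-timescale recursions with Markovian noise, assuming a unique fast equilibrium that is Lipschitz in the slow variable. Zeng et al. (2026) analyze a network with a fast last layer, assuming strong convexity in that layer. Shen and Chen (2022) dispense with timescale separation under strong monotonicity. Each of these nondegeneracy assumptions fails for dependent features. Our treatment of the network itself follows the geometric approach to SGD of Fehrman et al. (2020) and Dereich and Kassing (2023). What is new is the convergence of a singular linear learner driven by that network.

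We first explain why dependent features force us to consider non-isolated minima. We then state the theorem and two consequences, and give the counterexamples. The convergence proofs are in the appendices.

## 2 Background

A fixed policy $\pi$ in a finite Markov decision process with $n$ states generates transitions $Z_t=(S_t,A_t,S_{t+1})$, $t\ge1$. Rewards are $R_{t+1}=R(Z_t)$ and discounts are $\gamma_{t+1}=\gamma(Z_t)\in[0,1]$, as in White (2017). Let $P$ be the state transition matrix, $d_\pi$ its stationary distribution, $D=\operatorname{diag}(d_\pi)$, and $\mu$ the stationary distribution of $Z_t$. Put

$$P_\gamma(s,s')=\mathbb E[\gamma_{t+1}1\{S_{t+1}=s'\}\mid S_t=s],\qquad r_\pi(s)=\mathbb E[R_{t+1}\mid S_t=s].$$

The value function is $V_\pi=(I-P_\gamma)^{-1}r_\pi$. For $\lambda\in[0,1]$, the Bellman operator is $T^{(\lambda)}V=(I-\lambda P_\gamma)^{-1}(r_\pi+(1-\lambda)P_\gamma V)$.

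For a feature matrix $\Phi\in\mathbb R^{n\times d}$, let $\Pi$ be the $D$-orthogonal projection onto its range. The projected Bellman equation $\Pi T^{(\lambda)}(\Phi w)=\Phi w$ is equivalent to

$$\Phi^\top H(V_\pi-\Phi w)=0,\qquad H=D(I-\lambda P_\gamma)^{-1}(I-P_\gamma),\tag{1}$$

because $D(T^{(\lambda)}V-V)=H(V_\pi-V)$.

## 3 Two-Timescale Networks and the Minima of Surrogate Objectives

Let $\theta\in\mathbb R^m$ collect all parameters trained on the surrogate loss $\ell(\theta,z)$, and let $L(\theta)=\sum_z\mu(z)\ell(\theta,z)$. The features $x_\theta(s)\in\mathbb R^d$ form the rows of $\Phi_\theta$. The network is updated by

$$\theta_{t+1}=\theta_t-\xi_t\nabla\ell(\theta_t,Z_t).\tag{2}$$

Write $x_t=x_{\theta_t}(S_t)$, $x'_t=x_{\theta_t}(S_{t+1})$ and $\delta_t=R_{t+1}-(x_t-\gamma_{t+1}x'_t)^\top w_t$. The value weights follow either TD(λ),

$$e_t=\lambda\gamma_te_{t-1}+x_t,\qquad w_{t+1}=w_t+\alpha_t\delta_te_t,\qquad e_0=0,\tag{3}$$

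or GTD2 (Sutton et al., 2009),

$$u_{t+1}=u_t+\alpha_t(\delta_t-x_t^\top u_t)x_t,\qquad w_{t+1}=w_t+\alpha_t(x_t-\gamma_{t+1}x'_t)x_t^\top u_t.\tag{4}$$

Any surrogate loss is allowed, including reward and next-state prediction. The main example is the mean-squared TD error (MSTDE). There $\theta$ includes an auxiliary head $\bar w$, the auxiliary prediction is $Y_\theta=\Phi_\theta\bar w$, and for $z=(s,a,s')$,

$$\ell(\theta,z)=\tfrac12\big(R(z)+\gamma(z)Y_\theta(s')-Y_\theta(s)\big)^2 .$$

Adding an element of $\ker\Phi_\theta$ to $\bar w$ leaves this loss unchanged. Hence a minimum with dependent features is never isolated, and it is never an asymptotically stable equilibrium of the gradient flow. When $d>n$, this is true of every minimum. We therefore need a notion of nondegeneracy that permits a continuum of minima.

**Definition.** A point $\theta^\circ$ is a *Polyak–Łojasiewicz (PL) minimum* if it is a local minimum of $L$ and, for some $c>0$ and all $\theta$ near $\theta^\circ$,

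$$\|\nabla L(\theta)\|^2\ge c\,\big(L(\theta)-L(\theta^\circ)\big).$$

We write $\mathcal M$ for the set of PL minima in the open region where the network and the loss are smooth.

Every minimum with a positive definite Hessian is PL. For the MSTDE, so is every *regular* stationary point, meaning one at which the Jacobian of $\theta\mapsto Y_\theta$ has rank $n$ (Appendix B). The rank of $\Phi_\theta$ may vary along $\mathcal M$, and it may be lower on $\mathcal M$ than at nearby points.

## 4 Convergence of the Two-Timescale Network Algorithm

The assumptions are listed in Appendix A.2. Three aspects deserve comment.

1. The step sizes are power laws whose exponents can be chosen independently. The ratio $\xi_t/\alpha_t$ may tend to zero, stay constant or tend to infinity.
2. The network must be smooth outside a closed null set, which permits ReLU units. It is initialized at random. Nothing is assumed about the rank or conditioning of its features.
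3. No iterate is projected or assumed to be bounded, and the data come from a single Markovian trajectory.

The notation $\tilde O$ hides powers of $\log t$ and constants that may depend on the sample path.

**Theorem 1.** *Let Assumptions 1–4 hold, so that $\alpha_t=\alpha_1t^{-a}$ and $\xi_t=\xi_1t^{-b}$ with any $a\in(\frac12,1]$ and $b\in(\frac12,1)$. Let $\mathcal E$ be the event that $\{\theta_t\}$ has an accumulation point in $\mathcal M$. Almost surely on $\mathcal E$, the sequence $\theta_t$ converges to a point $\theta_\infty\in\mathcal M$, and the following hold for any initial value weights.*

**TD(λ) Convergence:** *For any fixed $\lambda\in[0,1]$, the weights in (3) converge to a point $w_\infty$ with*

$$\Pi_{\theta_\infty}T^{(\lambda)}(\Phi_{\theta_\infty}w_\infty)=\Phi_{\theta_\infty}w_\infty.\tag{5}$$

**GTD2 Convergence:** *In (4), $u_t\to0$ and $w_t$ converges to a solution of (5) with $\lambda=0$.*

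**Rate:** *If $a<1$, then for both methods*

$$\|\Phi_{\theta_t}w_t-\Phi_{\theta_\infty}w_\infty\|=\tilde O\big(t^{-a/2}+t^{1/2-b}\big).\tag{6}$$

*If also $\operatorname{rank}\Phi_{\theta_\infty}=n$, then*

$$\|\Phi_{\theta_t}w_t-V_\pi\|=\tilde O\big(t^{-a/2}+t^{a/2-b}\big).\tag{7}$$

The exponent in (6) approaches $-1/2$ as $a,b\to1$. In (7), any $b\ge a$ gives $\tilde O(\sqrt{\alpha_t})$, the usual rate for fixed features.

The first corollary shows that $\mathcal E$ is the generic outcome for bounded runs, and gives a class of networks for which no conditioning is needed.

**Corollary 1.** *Let the features and a loss $\ell_0$ be smooth on $\mathbb R^m$. Fix $\rho\ge0$ and use the surrogate $\ell=\ell_0+\frac\rho2\|\theta\|^2-\zeta^\top\theta$. For Lebesgue-almost every $\zeta\in\mathbb R^m$, the following holds under Assumptions 1–4. Almost surely on $\{\sup_t\|\theta_t\|<\infty\}$, the network converges to a minimum of $L$ with positive definite Hessian, and so $\mathcal E$ occurs.*

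*If $\rho>0$, $\ell_0$ is the MSTDE and the features are the last hidden layer of a feedforward tanh network, then $\mathbb P(\mathcal E)=1$.*

Only the surrogate is regularized here, so (5) holds exactly. The second corollary concerns the quality of the limit. Minimizers of the MSTDE are in general biased estimates of $V_\pi$, but the value head removes this bias as soon as the architecture can produce features of rank $n$.

**Corollary 2.** *Use the MSTDE. Let the features be analytic on $\mathbb R^m$, with $\operatorname{rank}\Phi_\theta=n$ for at least one $\theta$. For Lebesgue-almost every reward function, the following holds under Assumptions 1–4. Almost surely on the event that $\{\theta_t\}$ accumulates at a regular stationary point, $\operatorname{rank}\Phi_{\theta_\infty}=n$ and $\Phi_{\theta_t}w_t\to V_\pi$.*

## 5 Counterexamples

We now show that neither the PL condition nor the restriction $b<1$ can be dropped. Take one state and two equally likely actions. *Continue* has reward $1$ and discount $1$. *Stop* has reward $0$ and discount $0$. Let $\theta=(\vartheta,\bar w)$ and $x_\theta=\vartheta^j$, and use the MSTDE with TD(0). Initialize anywhere in $(0,\varepsilon)\times(1,2)$, for a sufficiently small $\varepsilon\le\frac12$.

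**Proposition 1.** *In each case below, almost surely $\theta_t$ converges to a global minimum of $L$ and $w_t$ is unbounded.*

*(a) $j=2$, with any deterministic positive step sizes such that $\sum\xi_t=\infty$, $\sum\alpha_t^2<\infty$ and $\xi_t=O(\alpha_t)$.*

*(b) $j=1$, $\xi_t=\xi_1/t$ and $\alpha_t=\alpha_1t^{-a}$, with $a\in(\frac12,1)$ and $4\xi_1<1-a$. In this case the limit is a PL minimum.*

*Proof.* Let $I_t$ indicate *stop*. Then $L=\frac14+\frac14\bar w^2\vartheta^{2j}$, and

$$\vartheta_{t+1}=\vartheta_t\big(1-j\xi_tI_t\bar w_t^2\vartheta_t^{2j-2}\big),\qquad \bar w_{t+1}=\bar w_t\big(1-\xi_tI_t\vartheta_t^{2j}\big).$$

For small $\varepsilon$, both factors stay in $[\frac12,1]$. The decrement of $\bar w$ is $\vartheta_t/(j\bar w_t)$ times that of $\vartheta$, and this ratio is at most one while $\bar w_t\ge\frac12$. Since $\vartheta$ decreases by less than $\frac12$ in total, $\bar w_t\ge\frac12$ for all $t$. Almost surely $\sum\xi_tI_t=\infty$, so $\vartheta_t\to0$.

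Next we show that $\sum\alpha_tx_t=\infty$. In (a), $\sum\xi_t\vartheta_t^2<\infty$ would give $\vartheta_t$ a positive limit. Hence $\sum\xi_tx_t=\infty$, which suffices. In (b), $\vartheta_t\ge\vartheta_1\prod_{k<t}(1-4\xi_1/k)\ge ct^{-4\xi_1}$, which also suffices. The PL property in (b) follows from $\|\nabla L\|^2\ge\bar w^2(L-\frac14)$.

Finally,

$$w_{t+1}-w_t=\alpha_tx_t\big(\tfrac12-I_tx_tw_t\big)+\alpha_tx_t\big(\tfrac12-I_t\big).$$

The last terms sum to an $L^2$-bounded martingale, which converges almost surely. If $w_t$ were bounded, then $x_tw_t\to0$ and the first terms would sum to $+\infty$, a contradiction. ∎

**The original theorem.** In these examples $-\nabla L$ never points out of the ball of radius $3$ about the origin, and projection onto that ball is never active. So (a) contradicts the TD(λ) conclusion of Theorem 1 of Chung et al. (2019), for every pair of step-size sequences that it allows.

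**Slow movement is not enough.** The last step of the proof applies to any deterministic features $x_t\downarrow0$ with $\sum\alpha_tx_t=\infty$. Take $a=0.6$, $b=0.7$ and $x_t=t^{-b/2}$. These features move by $o(\xi_t)$ per step and converge faster than the rate $t^{1/2-b}$ that we prove for the network, yet the weights diverge. Theorem 1 therefore cannot be deduced from such bounds on the movement of the features.

## 6 Discussion and Conclusion

We proved that TTNs converge at PL minima, whatever the rank of the features and the order of the timescales. At more degenerate minima, no amount of timescale separation guarantees convergence.

Our assumptions are stronger than those stated by Chung et al. (2019) in some respects. Proposition 1 shows that some condition on the minimum and some condition on $\xi_t$ are unavoidable. We do not know whether random initialization or smoothness beyond two derivatives is necessary. We also do not treat minima on a ReLU kink or on the boundary of a constraint set, and we do not claim that the exponents in (6) are optimal.

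## A Convergence Proof

### A.1 Definitions & Notations

- Smooth means $C^\infty$. A possibly nonsymmetric matrix is *positive definite* if its symmetric part is. Constants $C$ may change from line to line. We write $\Delta g_k=g_{k+1}-g_k$.
- For an integer interval $I=[t,t+\tau]$ with $1\le\tau\le t$, and a sequence $y$ of vectors or matrices, put
$$[y]_I=\max_{t\le s<u\le t+\tau}\ (u-s)^{-1/2}\Big\|\sum_{k=s}^{u-1}y_k\Big\|.$$
- A sequence is *noise-like*, written $y\in\mathcal N$, if $[y]_{[t,2t]}=\tilde O(1)$. We write $y_t\equiv y'_t$ if $y-y'\in\mathcal N$.
- A sequence $g$ is *slow* if it is bounded and $[\Delta g]_{[t,2t]}=\tilde O(t^{-1/2})$. Every power $t^{-c}$ with $c\ge0$ is slow.

We need two deterministic estimates. The first is a discrete borderline form of the inequality of Young (1936).

**Lemma 1.** *For products in either order,*

$$[yg]_I\le[y]_I\Big(\max_I\|g\|+\sqrt\tau\,\lceil\log_2\tau\rceil\,[\Delta g]_I\Big).$$

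*Proof.* Let $E(s,u)=\sum_{k=s}^{u-1}y_k(g_k-g_s)$, so that $E(s,s+1)=0$. For $s<v<u$,

$$E(s,u)=E(s,v)+E(v,u)+\Big(\sum_{k=v}^{u-1}y_k\Big)(g_v-g_s).$$

The last term has norm at most $[y]_I[\Delta g]_I(u-s)$. Repeated bisection gives $\|E(s,u)\|\le[y]_I[\Delta g]_I(u-s)\lceil\log_2\tau\rceil$. Adding $(\sum_{k=s}^{u-1}y_k)g_s$ proves the claim. ∎

The following rules will be used repeatedly.

**N1:** $\mathcal N$ is a vector space. It contains every $\tilde O(t^{-1/2})$ sequence, and it contains $\Delta g$ whenever $g_t=\tilde O(1)$.

**N2:** The product of a noise-like sequence and a slow sequence is noise-like, by Lemma 1.

**N3:** For positive monotone scalars $\eta_k$, summation by parts gives $[\eta y]_I\le(\max_I\eta)[y]_I$.

**Lemma 2.** *Let $\beta_k=\beta_1k^{-c}$ with $0<c\le1$. Let the matrices $B_k$ be uniformly bounded and uniformly positive definite, and let $p_{k+1}=(I-\beta_kB_k)p_k+f_k$ on $I=[t,t+\tau]$. There are $\kappa,C>0$, depending only on these uniform bounds, such that for large $t$ and all $k\in I$,*

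$$\|p_k\|\le e^{-\kappa\beta_t(k-t)}\|p_t\|+C\beta_t^{-1/2}[f]_I,\qquad[\Delta p]_I\le C\big(\beta_t^{1/2}\|p_t\|+[f]_I\big).$$

*Proof.* On the interval, $\beta_t/2\le\beta_k\le\beta_t$, so $\|I-\beta_kB_k\|\le e^{-\kappa\beta_t}$ for large $t$. Let $U(u,k)$ be the transition matrix of the homogeneous recursion from time $k$ to time $u$, and let $F_k=\sum_{j=k}^{u-1}f_j$. Summation by parts gives

$$p_u-U(u,s)p_s=U(u,s)F_s+\sum_{k=s}^{u-1}U(u,k+1)\beta_kB_kF_k .$$

Since $\|F_k\|\le[f]_I\sqrt{u-k}$, the right side has norm at most $C[f]_I\min\{\sqrt{u-s},\beta_t^{-1/2}\}$. Taking $s=t$ gives the first bound. The second follows from the first and from $\|U(u,s)-I\|\le\min\{2,C\beta_t(u-s)\}\le C\sqrt{\beta_t(u-s)}$. ∎

### A.2 Assumptions

**Assumption 1:** $\alpha_t=\alpha_1t^{-a}$ and $\xi_t=\xi_1t^{-b}$, where $\alpha_1,\xi_1>0$, $a\in(\frac12,1]$ and $b\in(\frac12,1)$.

**Assumption 2:** $P$ is irreducible, and some transition $z^\circ$ has $\mu(z^\circ)>0$ and $\gamma(z^\circ)<1$.

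**Assumption 3:** The maps $\theta\mapsto\ell(\theta,z)$ and $\theta\mapsto x_\theta(s)$ are smooth on an open set $\mathcal O$ whose complement is Lebesgue-null. By definition, $\mathcal M\subset\mathcal O$.

**Assumption 4:** $\theta_1$ has a density and is independent of the trajectory. For all $t$ and $z$, the matrix $I-\xi_t\nabla^2\ell(\theta,z)$ is invertible for almost every $\theta$.

The invertibility condition excludes at most countably many values of $\xi_1$ (compare Crăciun and Ghoshdastidar, 2025). Indeed, each $\theta$ lies in at most $m$ of the sets $\{\theta:\det(I-\xi\nabla^2\ell(\theta,z))=0\}$, $\xi>0$. So only countably many of these sets have positive measure.

Under Assumption 4, each step of (2) is a local diffeomorphism off a null set, so preimages of null sets are null. Given the trajectory, every $\theta_t$ therefore has a density. In particular, all iterates lie in $\mathcal O$ almost surely.

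Assumption 2 makes $H$ positive definite, as in Tsitsiklis and Van Roy (1997). To see this, write

$$2y^\top D(I-P_\gamma)y=\mathbb E_\mu\big[\gamma\,(y(S)-y(S'))^2+(1-\gamma)(y(S)^2+y(S')^2)\big].$$

If this vanishes, then $y$ is constant by irreducibility, and zero because of $z^\circ$. Hence $D(I-P_\gamma)$ is positive definite and $I-\lambda P_\gamma$ is invertible. For $v=(I-\lambda P_\gamma)y\ne0$,

$$v^\top Hv=(1-\lambda)\,y^\top D(I-P_\gamma)y+\lambda\|(I-P_\gamma)y\|_D^2>0.$$

### A.3 Convergence Analysis

**The trajectory.** Let $\mathbf s_t\in\mathbb R^n$ be the indicator vector of $S_t$. Define the tabular trace $\bar e_t=\lambda\gamma_t\bar e_{t-1}+\mathbf s_t$, with $\bar e_0=0$, and put $H_t=\bar e_t(\mathbf s_t-\gamma_{t+1}\mathbf s_{t+1})^\top$.

**Lemma 3.** *Almost surely, $\gamma_{t-j+1}\cdots\gamma_t\le Ce^{-j/(C\log t)}$ for all $1\le j<t$, and*

$$1\{Z_t=z\}\equiv\mu(z),\qquad H_t\equiv H,\qquad\bar e_tR_{t+1}\equiv HV_\pi.$$

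*Proof.* The waiting time for $z^\circ$ has a geometric tail, uniformly in the starting state. By Borel–Cantelli, all gaps between visits to $z^\circ$ up to time $t$ are $O(\log t)$. This gives the first claim, and also $\bar e_t=O(\log t)$.

Let $\mathcal F_t=\sigma(S_1,A_1,\dots,S_t)$. If $g_t$ is adapted and almost surely $O(\log t)$, then for any function $F$,

$$g_tF(Z_t)\equiv g_t\,\mathbb E[F(Z_t)\mid\mathcal F_t]\quad\text{a.s.}\tag{8}$$

To prove this, replace $g_t$ by zero when $\|g_t\|>\log^2t$, which changes finitely many terms. By Azuma's inequality, the sum of the martingale differences over $[s,u)$ exceeds $\sqrt{u-s}\log^3u$ in norm with probability at most $Ce^{-c\log^2u}$. These probabilities are summable over $s<u$.

By N1 and (8), $\mathbf s_t^\top\equiv\mathbf s_{t+1}^\top\equiv\mathbf s_t^\top P$. Multiplying $\mathbf s_t^\top(I-P)\equiv0$ by $(I-P+\mathbf 1d_\pi^\top)^{-1}$ gives $\mathbf s_t\equiv d_\pi$. Then (8) gives $1\{Z_t=z\}\equiv\mu(z)$.

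Similarly, $X_t=\bar e_t\mathbf s_t^\top$ satisfies $X_t\equiv X_{t+1}\equiv\lambda X_tP_\gamma+D$, so $X_t\equiv D(I-\lambda P_\gamma)^{-1}$. Finally, (8) gives $H_t\equiv X_t(I-P_\gamma)$ and $\bar e_tR_{t+1}\equiv X_tr_\pi$. ∎

From now on we fix a trajectory satisfying Lemma 3. The only remaining randomness is $\theta_1$.

**The network.** We use the following result of Rebjock and Boumal (2024, Theorem 2.16 and Corollary 2.17). Near a PL minimum of a $C^k$ function, $k\ge2$, the local minima with the same value form a $C^{k-1}$ submanifold, whose tangent space is the kernel of the Hessian. By the PL inequality there are no other stationary points nearby. Thus $\mathcal M$ is a smooth submanifold, whose components may have different dimensions.

Fix $\theta^\circ\in\mathcal M$. Let $\psi(q)$ parametrize $\mathcal M$ near $\theta^\circ=\psi(0)$, and let the columns of $\nu(q)$ be a smooth orthonormal normal frame. Define coordinates $\chi(\theta)=(p,q)$ by $\theta=\psi(q)+\nu(q)p$, and put $\hat\theta=\psi(q)$.

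The Hessian at $\hat\theta$ maps the normal space to itself and is positive definite there. So on a small closed coordinate ball $\mathbb B$, of radius at most one,

$$D\chi(\theta)\nabla L(\theta)=\big(B(\theta)p,\ O(\|p\|^2)\big),\tag{9}$$

where $B$ is smooth and uniformly positive definite.

**Lemma 4.** *There are an open neighbourhood $U$ of $\theta^\circ$, independent of the trajectory, and a time $T$ with the following property. If $t_0\ge T$ and $\theta_{t_0}\in U$, then $\theta_t$ stays in $\mathbb B$ and converges to some $\theta_\infty\in\mathcal M$. Moreover,*

$$\|\theta_t-\hat\theta_t\|=\tilde O(t^{-b/2}),\qquad\|\theta_t-\theta_\infty\|=\tilde O(t^{1/2-b}),\qquad[\Delta\theta]_{[t,2t]}=\tilde O(\xi_t).\tag{10}$$

*For every smooth $F$, the sequence $F(\theta_t)$ is slow, and*

$$\xi_t^{-1}\Delta F(\theta_t)\equiv0,\qquad F(\theta_t)\equiv F(\hat\theta_t).\tag{11}$$

*For fixed $t_0$, all bounds are uniform over $\theta_{t_0}\in U$.*

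*Proof.* While $\theta_k\in\mathbb B$ and $k$ is large, Taylor's formula and (9) give

$$p_{k+1}=(I-\xi_kB(\theta_k))p_k+f'_k,\qquad q_{k+1}=q_k+O(\xi_k\|p_k\|^2)+f''_k,$$

$$f_k=(f'_k,f''_k)=-\xi_k\sum_z\big(1\{Z_k=z\}-\mu(z)\big)D\chi(\theta_k)\nabla\ell(\theta_k,z)+O(\xi_k^2).$$

*Step 1: one interval.* Call $I=[t,t+\tau]$ admissible if $\tau\le t$ and $\sqrt{\tau\xi_t}\,\|p_t\|\le2\log t$. Suppose that $I$ is admissible and that the iterates lie in $\mathbb B$ on $I$. Put $\varphi=[f]_I$ and $h=[\Delta\chi(\theta)]_I$, and assume for now that $\varphi\le t^{-1/2}$. Lemma 2 gives

$$\sum_{k=s}^{u-1}\xi_k\|p_k\|^2\le C\|p_t\|^2\min\{1,\xi_t(u-s)\}+C\varphi^2(u-s).$$

Together with the bound on $[\Delta p]_I$, this yields $h\le C(\xi_t^{1/2}\|p_t\|+\varphi)$. Lemmas 1 and 3 and rule N3 then give

$$\varphi\le\tilde O(\xi_t)(1+\sqrt\tau\,h)\le\tilde O(\xi_t)(1+\log t+\sqrt t\,\varphi).$$

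Since $b>\frac12$, the last term can be absorbed for large $t$. So $\varphi=\tilde O(\xi_t)$, with constants independent of $I$ and of the starting point.

The provisional assumption is now removed by induction on $\tau$. For $\tau=1$ we have $\varphi\le C\xi_t$. Lengthening the interval by one step raises $\varphi$ by at most $C\xi_t$, and $\tilde O(\xi_t)+C\xi_t\le t^{-1/2}$ for large $t$. Consequently, for $k\in I$,

$$\|p_k\|\le e^{-\kappa\xi_t(k-t)}\|p_t\|+\tilde O(\xi_t^{1/2}),\qquad\|q_k-q_t\|\le C\|p_t\|^2+\tilde O(t^{1/2-b}).\tag{12}$$

Here $C$ and $\kappa$ do not depend on the trajectory.

*Step 2: all intervals.* Start at $t_0$ with an interval of length $\lceil\log^2t_0/\xi_{t_0}\rceil$. It is admissible for large $t_0$, because $b<1$. At its right endpoint $t$, (12) gives $\|p_t\|=\tilde O(\xi_t^{1/2})$. This makes $[t,2t]$ admissible, and

$$\|p_{2t}\|\le e^{-\kappa t\xi_t}+\tilde O(\xi_t^{1/2})=\tilde O(\xi_t^{1/2}).$$

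We can therefore keep doubling with the same constants. Summing (12), up to the first exit from $\mathbb B$,

$$\|\chi(\theta_k)\|\le C\|\chi(\theta_{t_0})\|+\tilde O(t_0^{1/2-b}).$$

Choose $U$ small and $T$ large so that this is less than half the radius of $\mathbb B$. A single step has size $O(\xi_k)$, so no exit occurs. Convergence and (10) now follow from (12) and the bound on $h$.

*Step 3: cancellation.* Smooth functions are Lipschitz on $\mathbb B$. So (10) and N3 show that $F(\theta_t)$ is slow, and they give the first relation in (11). For the second, we rearrange the recursion as in Polyak and Juditsky (1992):

$$B(\theta_k)p_k=\xi_k^{-1}(f'_k-\Delta p_k)\equiv0.$$

By N2, $p_k\equiv0$. Since $F(\theta)-F(\hat\theta)=\sum_ip^{(i)}F_i(\theta)$ with smooth $F_i$, another use of N2 finishes the proof. ∎

**Singular linear recursions.** The next lemma will be applied to the Jacobian of SGD, to TD(λ) and to GTD2.

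**Lemma 5.** *Let $\theta_t$ be as in Lemma 4. Let $Q$, $K$ and $v^\circ$ be smooth near a compact set that contains $\theta_t$ for all large $t$, with $Q$ invertible and $K$ positive definite there. Put $G=Q\operatorname{diag}(K,0)Q^{-1}$, and let $\beta_t=\beta_1t^{-c}$ with $c\in(\frac12,1]$. Suppose that*

$$v_{t+1}=v_t+\beta_t(g_t-M_tv_t),\qquad M_t\equiv G(\theta_t),\qquad g_t\equiv G(\theta_t)v^\circ(\theta_t).$$

*Split $y_t=Q(\theta_t)^{-1}(v_t-v^\circ(\theta_t))$ into blocks $(y'_t,y''_t)$ matching $\operatorname{diag}(K,0)$.*

*(i) $y'_t\to0$ and $y''_t$ converges. If $c<1$, then $y'_t=\tilde O(t^{-c/2}+t^{c/2-b})$.*

*(ii) Suppose that $g_t=0$ and $v^\circ=0$. For all large $T'$, every solution started at time $T'$ with $y'_{T'}=0$ satisfies $\|\lim_ty''_t-y''_{T'}\|\le\frac12\|y''_{T'}\|$.*

*The convergence is uniform over families with bounded initial values for which the hypotheses hold uniformly.*

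*Proof.* For $Q,K,G,v^\circ$, a subscript $t$ denotes evaluation at $\theta_t$. We have

$$v_{t+1}-v^\circ_{t+1}=Q_t\big(I-\beta_t\operatorname{diag}(K_t,0)\big)y_t+\beta_t\big[g_t-G_tv^\circ_t-(M_t-G_t)(Q_ty_t+v^\circ_t)\big]-\Delta v^\circ_t.$$

Multiply by $Q_{t+1}^{-1}$ and use $Q_{t+1}^{-1}Q_t=I+\Delta(Q^{-1})_tQ_t$. With $\eta_t=t^{-\min(b,c)}$, (11) and N2 give

$$y_{t+1}=\big(I-\beta_t\operatorname{diag}(K_t,0)\big)y_t+f_t,\qquad f_t=\eta_t(N_ty_t+n_t),\qquad N_t\equiv0,\quad n_t\equiv0.$$

On $I=[t,2t]$, put $\varphi=[f]_I$ and $h=[\Delta y]_I$. Since $\max_I\|y\|\le\|y_t\|+\sqrt t\,h$, Lemmas 1 and 2 give

$$\varphi\le\tilde O(\eta_t)(1+\|y_t\|+\sqrt t\,h),\qquad h\le C(\beta_t^{1/2}\|y'_t\|+\varphi).$$

Let $E_t=\sqrt{t\beta_t}\,\|y'_t\|$ and $W_t=1+E_t+\|y''_t\|$. We have $t\beta_t\ge\beta_1$, and $\eta_t\sqrt t$ decays polynomially. So for large $t$ the two inequalities imply $\varphi\le\tilde O(\eta_t)W_t$. With $\varepsilon_t=\tilde O(\eta_t\sqrt t)$, Lemma 2 now gives

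$$\max_{k\in I}\|y''_k-y''_t\|\le\varepsilon_tW_t,\qquad E_{2t}\le2^{(1-c)/2}e^{-\kappa t\beta_t}E_t+\varepsilon_tW_t.\tag{13}$$

If $c=1$, the coefficient of $E_t$ is a constant below one. If $c<1$, it decays faster than any power. Hence $W_{2t}\le(1+2\varepsilon_t)W_t$ for large $t$. The $\varepsilon_t$ are summable along a doubling sequence, so $W_t$ is bounded along it.

By (13), $y''_t$ converges. Also $E_t\to0$ along the doubling sequence, with $E_t=\tilde O(\eta_t\sqrt t)$ if $c<1$. At intermediate times, Lemma 2 gives $\|y'_k\|\le\|y'_t\|+\tilde O(\eta_t\beta_t^{-1/2})$. This proves (i).

In (ii) we have $n_t=0$, so the same argument works with $W_t=E_t+\|y''_t\|$. Summing (13) from $T'$ bounds the total change in $y''$ by $\tilde O(\eta_{T'}\sqrt{T'})\|y''_{T'}\|$. Finally, all estimates depend only on the constants in the hypotheses, which gives uniformity. ∎

**The rank of the limiting features.** Write $\sigma_i$ for the $i$th largest singular value, with $\sigma_i=0$ for $i>\min(n,d)$.

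**Lemma 6.** *Almost surely on $\mathcal E$, the conclusions of Lemma 4 hold. For every Borel set $\mathcal Z\subset\mathcal M$ of zero Riemannian volume, $\mathbb P(\mathcal E,\ \theta_\infty\in\mathcal Z)=0$. Almost surely on $\mathcal E$, with $r=\operatorname{rank}\Phi_{\theta_\infty}$,*

$$\sigma_{r+1}(\Phi_{\hat\theta_t})=O(1/t).\tag{14}$$

*Proof.* Cover $\mathcal M$ by countably many of the neighbourhoods $U$ of Lemma 4. On $\mathcal E$, one of them is visited at arbitrarily late times. This proves the first claim.

Fix such a $U$ and a large $t_0$. The Jacobian $J_t=\partial\theta_t/\partial\theta_{t_0}$ satisfies $J_{t+1}=(I-\xi_t\nabla^2\ell(\theta_t,Z_t))J_t$. By Lemma 3, N2 and (11),

$$\nabla^2\ell(\theta_t,Z_t)\equiv\nabla^2L(\theta_t)\equiv\nabla^2L(\hat\theta_t),$$

uniformly over $\theta_{t_0}\in U$. The last matrix has the form required by Lemma 5, with $Q=(\nu,D\psi)$ and $K=\nu^\top\nabla^2L(\hat\theta)\nu$.

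By Lemma 5(i), $J_t$ converges uniformly on $U$, so $\theta_{t_0}\mapsto\theta_\infty$ is a $C^1$ map into $\mathcal M$. Each $J_{T'}$ is invertible, since $t_0$ is large. By Lemma 5(ii), the product of the remaining factors is injective on a subspace of dimension $\dim\mathcal M$. So the limit map is a submersion, and the preimage of $\mathcal Z$ is Lebesgue-null.

Given the trajectory, $\theta_{t_0}$ has a density. A union over $U$ and $t_0$, followed by integration over trajectories, proves the second claim.

If $\theta_\infty$ is isolated in $\mathcal M$, then $\hat\theta_t=\theta_\infty$ and (14) is trivial. Otherwise, we use the fact that a smooth function $g$ on $\mathcal M$ vanishes to infinite order at almost every one of its zeros. Indeed, in a chart, a zero of finite order lies in one of the countably many hypersurfaces $\{\partial^\iota g=0,\ \nabla\partial^\iota g\ne0\}$.

Apply this to the finitely many minors of $\Phi_\theta$, restricted to $\mathcal M$. By the second claim, almost surely every minor of order $r+1$ vanishes to infinite order at $\theta_\infty$. The product $\sigma_1\cdots\sigma_{r+1}$ is at most a constant times the largest absolute value of these minors. Also, $\sigma_1,\dots,\sigma_r$ are bounded below near $\theta_\infty$. Hence $\sigma_{r+1}(\Phi_{\hat\theta_t})=O(\|\hat\theta_t-\theta_\infty\|^k)$ for every $k$, and (10) gives (14). ∎

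### A.4 TD(λ) Algorithm

*Proof of Theorem 1 for TD(λ).* Fix a run satisfying Lemmas 3 and 6.

*Step 1: features of constant rank.* Near $\theta_\infty$, the top $r$ singular values of $\Phi_{\hat\theta}$ are separated from the others. So there is a smooth orthogonal matrix $Q(\theta)=(Q_1,Q_2)$ whose first $r$ columns span the corresponding right singular subspace. Define the smooth functions

$$F=\Phi_{\hat\theta}Q_1,\qquad\Psi=FQ_1^\top,\qquad K=F^\top HF,\qquad w^\circ=Q_1K^{-1}F^\top HV_\pi.$$

The matrix $F$ has full column rank, so $K$ is positive definite. If $r=0$, the first block is empty, $\Psi=0$ and $w^\circ=0$. In all cases,

$$G:=\Psi^\top H\Psi=Q\operatorname{diag}(K,0)Q^\top,\qquad Gw^\circ=\Psi^\top HV_\pi.$$

Moreover $\Psi(\theta_\infty)=\Phi_{\theta_\infty}$, and (14) gives $\Phi_{\hat\theta_t}-\Psi(\theta_t)=O(1/t)$.

*Step 2: the trace.* We have

$$e_t-\Phi_{\theta_t}^\top\bar e_t=\sum_{j=1}^{t-1}\lambda^j\gamma_{t-j+1}\cdots\gamma_t\,\big(x_{\theta_{t-j}}(S_{t-j})-x_{\theta_t}(S_{t-j})\big).$$

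For $j\le t/2$ and large $t$, the feature difference is $O(j\xi_t)$. For larger $j$ it is bounded. By the first claim of Lemma 3, the sum is $\tilde O(\xi_t)$.

*Step 3: the mean update.* Recursion (3) reads $w_{t+1}=w_t+\alpha_t(g_t-M_tw_t)$, where $M_t=e_t(x_t-\gamma_{t+1}x'_t)^\top$ and $g_t=e_tR_{t+1}$. Now

$$M_t\equiv\Phi_{\theta_t}^\top H_t\Phi_{\theta_t}\equiv\Phi_{\theta_t}^\top H\Phi_{\theta_t}\equiv\Phi_{\hat\theta_t}^\top H\Phi_{\hat\theta_t}\equiv G(\theta_t).\tag{15}$$

The four relations use, in order, Step 2 with N1, Lemma 3 with N2, relation (11), and Step 1 with N1. The same steps give $g_t\equiv\Psi(\theta_t)^\top HV_\pi=G(\theta_t)w^\circ(\theta_t)$.

*Step 4: conclusion.* By Lemma 5, $w_t$ converges to a point with $G(\theta_\infty)(w_\infty-w^\circ(\theta_\infty))=0$. This is (1) for $\Phi_{\theta_\infty}$, and hence (5). For the rate, write

$$\Phi_{\theta_t}w_t=(\Psi w^\circ)(\theta_t)+F(\theta_t)y'_t+\big(\Phi_{\theta_t}-\Psi(\theta_t)\big)w_t.$$

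For $a<1$, the second term is $\tilde O(t^{-a/2}+t^{a/2-b})$. The third is $\tilde O(t^{-b/2})$, and $t^{-b/2}$ is the geometric mean of those two powers. By (10), the first term is within $\tilde O(t^{1/2-b})$ of its limit. Since $a/2\le\frac12$, this proves (6). If $r=n$, then $F$ is invertible and $\Psi w^\circ=V_\pi$ identically, which proves (7). ∎

### A.5 GTD2 Algorithm

*Proof of Theorem 1 for GTD2.* Keep the notation above, with $\lambda=0$, and let $v_t=(u_t,w_t)$. The argument for (15) also gives $x_tx_t^\top\equiv(\Psi^\top D\Psi)(\theta_t)$. So (4) is a recursion of the form in Lemma 5, with $v^\circ=(0,w^\circ)$ and mean matrix

$$\begin{pmatrix}\Psi^\top D\Psi&G\\-G^\top&0\end{pmatrix}.$$

In the coordinates $(Q_1^\top u,Q_1^\top w,Q_2^\top u,Q_2^\top w)$, this matrix is $\operatorname{diag}(K',0)$, where

$$K'=\begin{pmatrix}F^\top DF&K\\-K^\top&0\end{pmatrix}.$$

We argue as in Sutton et al. (2009). If $(u,w)$ is a complex unit eigenvector of $K'$, its eigenvalue has real part $u^*F^\top DFu$. This is positive, since $u=0$ would force $Kw=0$ and hence $w=0$.

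By Lyapunov's theorem, a constant change of basis makes $K'(\theta_\infty)$ positive definite. By continuity it does the same for $K'(\theta)$ nearby. Lemma 5 therefore applies. It gives $Q_1(\theta_t)^\top u_t\to0$ and the convergence of $(u_t,w_t)$. Step 4 above then gives (5)–(7).

The assertion $u_t\to0$ in Theorem 1 is to be read modulo $\ker\Phi_{\theta_\infty}$: what is proved is that $u_t$ converges and $\Phi_{\theta_t}u_t\to0$. The component of the limit in that kernel need not vanish, and it affects no prediction. ∎

## B Proofs of the Corollaries

*Proof of Corollary 1.* Apply Sard's theorem to $\theta\mapsto\sum_z\mu(z)\nabla\ell_0(\theta,z)+\rho\theta$. For almost every $\zeta$, all stationary points of $L$ have invertible Hessians, so they are isolated and countable. Fix such a $\zeta$ and a trajectory satisfying Lemma 3.

**Bounded runs converge.** We use the following result (Benaïm, 1999, Proposition 4.1 and Corollary 6.6). Let $L$ be smooth with isolated stationary points, let $\xi_t\to0$ and $\sum\xi_t=\infty$, and let $\theta_{t+1}=\theta_t-\xi_t(\nabla L(\theta_t)+n_t)$ be bounded. Suppose that, for every $c>0$,

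$$\max\Big\{\Big\|\sum_{k=t}^{u-1}\xi_kn_k\Big\|:\ \sum_{k=t}^{u-1}\xi_k\le c\Big\}\to0.$$

Then $\theta_t$ converges to a stationary point.

In our case these windows have length $\tau=O(1/\xi_t)$, and boundedness gives $[\Delta\theta]_I\le C\xi_t\sqrt\tau$ on them. Lemmas 1 and 3 give $[n]_I=\tilde O(1)$. So the maximum is $\tilde O(\xi_t^{1/2})$, and the result applies.

**Saddle points are avoided.** We use a pathwise form of the stable-manifold argument (compare Lee et al., 2016). Let $\theta^*$ be a stationary point whose Hessian $\Lambda$ has a negative eigenvalue. Consider two runs that stay in the closed ball of radius $\varepsilon$ about $\theta^*$ from a late time $t_0$ on. Their difference satisfies

$$v_{k+1}=v_k-\xi_k\big(\Lambda+N_k+O(\varepsilon)\big)v_k,\qquad N_k=\nabla^2\ell(\theta^*,Z_k)-\Lambda\equiv0.$$

Divide time into intervals $I=[t,u]$ with $\sum_{k=t}^{u-1}\xi_k\in[1,1+\xi_t]$. On each of them, $\|v_k\|\le C\|v_t\|$ and $[\Delta v]_I\le C\xi_t^{1/2}\|v_t\|$. By Lemma 1, the partial sums of $\xi_kN_kv_k$ are $\tilde O(\xi_t^{1/2})\|v_t\|$. Gronwall's inequality gives

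$$\|v_u-e^{-\Lambda}v_t\|\le(C\varepsilon+o(1))\|v_t\|.$$

Write $v=v^-+v^+$ according to the negative and positive eigenspaces of $\Lambda$. For small $\varepsilon$ and large $t_0$, each interval preserves the cone $\|v^-\|\ge\|v^+\|$, and within this cone it multiplies $\|v^-\|$ by at least a fixed factor above one. Since $v_k$ is bounded, $v_{t_0}$ cannot be a nonzero element of the cone.

Hence the closed set of points $\theta_{t_0}$ whose runs stay in the ball meets each translate of the negative eigenspace at most once. By Fubini's theorem it is null. Since $\theta_{t_0}$ has a density, a union over $t_0$ and $\theta^*$ shows that the limit almost surely has a positive definite Hessian.

**Tanh networks stay bounded.** The vector $g_t=x_t-\gamma_{t+1}x'_t$ is bounded, and the auxiliary head satisfies

$$\bar w_{t+1}=\big(I-\xi_t(\rho I+g_tg_t^\top)\big)\bar w_t+O(\xi_t).$$

For large $t$, this gives $\|\bar w_{t+1}\|\le(1-\rho\xi_t)\|\bar w_t\|+C\xi_t$, so $\bar w_t$ is bounded. The inputs, the activations and their derivatives are also bounded. So the gradient of $\ell_0$ with respect to a layer is bounded once the parameters of all later layers are. That layer then satisfies the same inequality, and induction from the last layer to the first completes the proof. ∎

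*Proof of Corollary 2.* Write $L(\theta)=J(Y_\theta)$, where $J(y)=\frac12\mathbb E_\mu(R+\gamma y(S')-y(S))^2$. This quadratic is strictly convex, because

$$\mathbb E_\mu\big(y(S)-\gamma y(S')\big)^2\ge\|(I-P_\gamma)y\|_D^2.$$

Its minimizer $y^*$ is a linear function of $R$. This linear map is onto $\mathbb R^n$, since the reward $R(z)=y(s)-\gamma(z)y(s')$ gives $y^*=y$.

At a regular stationary point, $\nabla J(Y_\theta)=0$, so $Y_\theta=y^*$. Nearby,

$$\|\nabla L\|^2\ge c\|\nabla J(Y_\theta)\|^2\ge c'\big(L-J(y^*)\big).$$

The point is therefore in $\mathcal M$, and $\mathcal M$ coincides near it with the fibre $\{Y_\theta=y^*\}$.

The set $\mathcal Z=\{\theta:\operatorname{rank}\Phi_\theta<n\}$ is the zero set of the nonzero analytic function $\det(\Phi_\theta\Phi_\theta^\top)$, so it is Lebesgue-null. On the open set where its Jacobian has rank $n$, the map $Y$ is a submersion. By Fubini's theorem in countably many submersion charts, $\mathcal Z$ has zero volume in the regular part of almost every fibre. Since $R\mapsto y^*$ is linear and onto, this includes the fibre over $y^*$ for almost every $R$.

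For such $R$, Lemma 6 shows that $\operatorname{rank}\Phi_{\theta_\infty}=n$ almost surely on the stated event. Then (1) forces $\Phi_{\theta_\infty}w_\infty=V_\pi$. ∎
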